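\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\ah}{\hat\alpha}
\newcommand{\bh}{\hat\beta}
\newcommand{\At}{\tilde{\mathcal A}}
\newcommand{\Q}{\mathcal Q}
\newcommand{\T}{\mathcal T}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fc}{\mathfrak c}
\newcommand{\bn}{\mathbf n}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf Sharp iteration counts for a two-parameter block preconditioner in liquid crystal director modeling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We study how many GMRES steps the two-parameter block preconditioner of Makhdomi, Salkuyeh and Ahmadnasab needs when its parameters are chosen optimally. The counts refer to the worst right-hand side, exact arithmetic and sufficiently fine meshes. First, we linearize the one-dimensional twisted cell at any fixed smooth nonplanar director, with a linear potential and zero multipliers. The count is then of the exact order of the scaled voltage $\ah$, for tolerances between $e^{-\ah}$ and $1/\ah$ and all large $\ah$ outside a set of finite measure. The leading block of these systems is indefinite. Second, we give a stable equilibrium of a two-dimensional cell of large width $L$ whose leading block is positive definite. There the count is of exact order $\sqrt{L\log(1/\eps)}$ for tolerances $\eps$ between $e^{-L}$ and $1/L$.

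\section{Introduction}

The orientation of a nematic liquid crystal is described by a unit vector field $\bn=(u,v,w)$, the director. In a cell under an applied voltage, the director and the electric potential $U$ are critical points of
\begin{equation}\label{energy}
\mathcal F=\frac12\int_0^1\big[\,|\bn'|^2-\ah^2(\bh+w^2)U'^2\,\big]\,dz ,
\end{equation}
where $\ah>0$ is the scaled voltage and $\bh>0$ is a material constant \cite{RG}. After discretization, each Newton step for the Lagrangian is a double saddle point system
\begin{equation}\label{system}
\At\mathbf u=\mathbf d,\qquad
\At=\begin{pmatrix}A&B^T&C^T\\B&0&0\\C&0&-D\end{pmatrix}.
\end{equation}
Here $A$ is symmetric, $D$ is symmetric positive definite (SPD), and $BB^T=I$ when the nodal directors have unit length.

Ramage and Gartland \cite{RG} solved \eqref{system} by a nullspace method. Beik and Benzi \cite{BB1,BB2} analyzed block diagonal and block triangular preconditioners, and Zhu, Wu and Yang \cite{ZWY} introduced a variant with two parameters. Recent work includes a classification of such systems \cite{BG} and eigenvalue bounds for block diagonal preconditioners when $A$ is SPD \cite{Berg}.

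In \cite{MSA}, Makhdomi, Salkuyeh and Ahmadnasab proposed the BPT preconditioner
\begin{equation}\label{BPT}
\Q=\begin{pmatrix}A+\alpha B^TB&B^T&0\\B&-\beta I&0\\C&0&-D\end{pmatrix},\qquad \alpha,\beta>0 .
\end{equation}
For SPD $A$ they gave a convergence condition, a spectral inclusion and formulas for the parameters. In their tests, flexible GMRES reaches the tolerance $10^{-10}$ in two steps, fewer than with the competing preconditioners. The count stays at two under mesh refinement and for $\ah$ up to about $10.9$, from which they infer that the voltage has essentially no effect on performance.

We ask how far this robustness can be extended if $\alpha$ and $\beta$ are chosen in the best possible way for each matrix. Let $N_h(\eps)$ be the resulting worst-case number of GMRES steps for tolerance $\eps$ and mesh size $h$. We obtain two answers for sufficiently small $h$.
\begin{enumerate}
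\item For the model \eqref{energy}, linearized at a fixed smooth state satisfying conditions (P) and (W) of Section~\ref{sec3},
\[
N_h(\eps)\asymp\ah\qquad(e^{-\ah}\le\eps\le1/\ah)
\]
for all large $\ah$ outside a set of finite measure (Corollary~\ref{cor}). This covers the first Newton matrix of the twisted cell for every smooth nonplanar starting director, with $U=z$ and zero multipliers. At high voltage these states are not equilibria, and $A$ is indefinite.
\item Positive definiteness and stability do not restore robustness in two dimensions. At an explicit stable equilibrium of a cell of large width $L$, whose blocks satisfy the standing assumptions of \cite{MSA},
\[
N_h(\eps)\asymp\sqrt{L\log(1/\eps)}\qquad(e^{-L}\le\eps\le1/L)
\]
(Theorem~\ref{th2d}, with $\ah=\pi$).
\end{enumerate}
We know of no earlier lower bounds of this kind for director models. They do not conflict with the numbers reported in \cite{MSA}, which concern particular matrices and one right-hand side for each.

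Our upper bounds use the classical removal of outlying eigenvalues \cite{AL}. Marchand et al.\ \cite{MGSS} combined this idea with Weyl-type eigenvalue counts for Helmholtz problems. The second example relies on a known physical effect: coupling to the electric field can raise an instability threshold \cite{AKC,Gar}. Other borrowed tools are credited where they appear.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\Lambda(\cdot)$ is the spectrum, and $(x;y;z)$ is a stacked vector. The index of a symmetric matrix or form is its number of negative eigenvalues. We write $\Pi_k$ for the real polynomials $p$ of degree at most $k$ with $p(0)=1$, and
\[
E_k(\Sigma)=\inf_{p\in\Pi_k}\ \sup_{\mu\in\Sigma}|p(\mu)| .
\]
This quantity is unchanged when $\Sigma$ is rescaled. A set is $\delta$-dense in an interval if each point of the interval is within $\delta$ of one of its elements. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants independent of $h$, $k$, $\eps$ and the large parameter ($\ah$ or $L$). The threshold in ``for small $h$'' may depend on all the data, but not on $\alpha$ or $\beta$.

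Section~\ref{sec2} defines the iteration count and collects the algebraic tools. Section~\ref{sec3} identifies a part of the spectrum that no choice of parameters can avoid. Section~\ref{sec4} proves the matching bounds in one dimension. Section~\ref{sec5} contains the examples, and Section~\ref{sec6} concludes.

\section{The block preconditioner and its iteration count}\label{sec2}

We assume that $A$ is symmetric, $D$ is SPD and $BB^T=I$. Put
\[
K=C^TD^{-1}C,\qquad \gamma=\alpha+1/\beta,\qquad M=A+\gamma B^TB .
\]
The matrix $\Q$ is nonsingular exactly when $M$ is. In that case we call $(\alpha,\beta)$ admissible and set $\T=\At\Q^{-1}$. Block elimination, as in \cite[Algorithm 1]{MSA}, gives
\begin{equation}\label{action}
\T(r_1;r_2;0)=(r_1+Kx-\alpha B^TBx;\ Bx;\ 0),\qquad x=M^{-1}(r_1+\beta^{-1}B^Tr_2).
\end{equation}
With exact inner solves, flexible GMRES is right-preconditioned GMRES. For the zero initial guess, we therefore define
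\[
R_k(h)=\inf_{(\alpha,\beta)\ \mathrm{admissible}}\ \max_{\|\mathbf d\|=1}\ \min_{p\in\Pi_k}\|p(\T)\mathbf d\|,
\qquad N_h(\eps)=\inf\{k:R_k(h)\le\eps\}.
\]

We first recall how real eigenvalues bound the worst-case residual from below. Part (a) is the sign-selection argument of Bang \cite{Bang}.

\begin{lemma}\label{bang}
\begin{enumerate}
\item[(a)] The span of unit vectors $y_1,\dots,y_J$ in a real Hilbert space contains a unit vector $g$ with $|\langle g,y_j\rangle|\ge1/J$ for all $j$.
\item[(b)] If $\Sigma$ consists of $J$ real eigenvalues of $\T$, then some unit vector $\mathbf d$ satisfies $\min_{p\in\Pi_k}\|p(\T)\mathbf d\|\ge E_k(\Sigma)/J$.
\item[(c)] If these eigenvalues have orthonormal real eigenvectors, the factor $1/J$ can be omitted, and $\mathbf d$ can be taken in their span.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose signs $s_j$ that maximize the norm of $v=\sum s_jy_j$. Reversing $s_j$ shows that $s_j\langle v,y_j\rangle\ge1$. Since $\|v\|\le J$, this proves (a). For (b), apply (a) to unit left eigenvectors and use $\|p(\T)g\|\ge|p(\mu_j)|\,|y_j^Tg|$. In (c), the restriction of $\T$ to the span is symmetric. For a symmetric matrix, the worst-case GMRES residual equals $E_k$ of the spectrum \cite{GG}.
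\end{proof}

The next lemma estimates $E_k$ for sets that are dense near zero or near infinity. The weight in its proof comes from the theory of incomplete polynomials \cite{Lor}.

\begin{lemma}\label{dense}
Let $\Sigma\subset\mathbb R$ be $\delta$-dense in $[-1,1]$, and let $k\ge1$.
\begin{enumerate}
\item[(a)] If $k\delta\le1/25$, then $E_k(\Sigma\cap[-1,1])\ge3/5$.
\item[(b)] If $0\notin\Sigma$ and $k\delta\le1/20000$, then $E_k(\{1/y:y\in\Sigma\})\ge\frac35\exp(-160000\,k^2\delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $p\in\Pi_k$ and $F(t)=(1-t^2)^kp(t)$. Let $F_*=|F(t_*)|\ge1$ be the maximum of $|F|$ on $[-1,1]$. On $[-\frac12,\frac12]$ we have $|p|\le(4/3)^kF_*$. Chebyshev's growth inequality then gives $|p|\le(16/3)^kF_*$ on $[-1,1]$, so $1-t_*^2\ge3/16$.

Take $y\in\Sigma$ with $|y-t_*|\le\delta\le1/25$. Between $y$ and $t_*$ we have $1-t^2>1/9$. As $\deg F\le3k$, Bernstein's inequality gives $|F'|\le9kF_*$ there. Hence
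\[
|p(y)|\ge|F(y)|\ge(1-9k\delta)F_*\ge3/5 .
\]

(b) Suppose that $1\le|x|\le1/(2\delta)$, and take $y\in\Sigma$ within $\delta$ of $1/x$. Then $|1/y-x|\le2\delta x^2$. Put
\[
a=100k\delta\le1/200,\qquad \delta'=1/(50k),\qquad \Sigma'=\{a/y:y\in\Sigma\}.
\]
Every $t$ with $a\le|t|\le1$ is thus within $2\delta/a=\delta'$ of $\Sigma'$. If $a\le\delta'$, then $\Sigma'$ is $2\delta'$-dense in $[-1,1]$, and (a) applies.

Otherwise, let $m=\lceil a/\delta'\rceil\le100ka$. Let $n$ be the largest odd integer not exceeding $1/(200a)$, so that $n\ge1/(600a)$. With the Chebyshev polynomial $T_n$, set
\[
q(t)=\prod_{i=1}^m\Big(1-\frac{T_n(t)^2}{T_n(i\delta')^2}\Big).
\]
Then $q(0)=1$ and $\deg q=2mn\le k$. Since $i\delta'\le2a$,
\[
|T_n(i\delta')|=\sin\big(n\arcsin(i\delta')\big)\ge\frac2\pi\,ni\delta'\ge\frac{i}{1000m}.
\]
Therefore $|q|\le(1000e)^{2m}\le e^{16m}$ on $[-1,1]$. The polynomial $q$ vanishes at the points $\pm i\delta'$, and these points together with $\Sigma'$ are $\delta'$-dense in $[-1,1]$. Applying (a) to $pq\in\Pi_{2k}$ gives $\sup_{\Sigma'}|p|\ge\frac35e^{-16m}$, which proves (b).
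\end{proof}

For upper bounds we let both parameters tend to zero. Let the columns of $Z$ be an orthonormal basis of the null space of $B$, and put $H=Z^TAZ$ and $G=D^{-1/2}CZ$.

\begin{lemma}\label{upper}
Suppose that $H$ is nonsingular, and let $W=GH^{-1}G^T$. Then
\[
R_{k+1}(h)\le\chi\,E_k(\Lambda(I+W)),
\]
where $\chi=\|K\|\big(1+\|H^{-1}\|(1+\|Z^TAB^T\|)\big)+\|K\|^{1/2}\|D^{-1}\|^{1/2}$.
\end{lemma}

\begin{proof}
The matrix $\Q_0$ obtained from \eqref{BPT} with $\alpha=\beta=0$ is nonsingular. Hence $\T\to\At\Q_0^{-1}$ as $\alpha,\beta\to0$. Elimination gives $\At\Q_0^{-1}=I+XY$, where
\[
X=(C^TD^{-1/2};0;0),\qquad Yr=D^{-1/2}(Cx-r_3),\qquad x=B^Tr_2+ZH^{-1}Z^T(r_1-AB^Tr_2).
\]
Here $YX=W$ is symmetric and $\|X\|\|Y\|\le\chi$. For $q\in\Pi_k$ and $p(\mu)=(1-\mu)q(\mu)$, we have $p(I+XY)=-Xq(I+W)Y$. The claim follows.
\end{proof}

\section{Spectral analysis of the preconditioned matrix}\label{sec3}

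We discretize \eqref{energy} by piecewise linear elements on the nodes $z_i=ih$, $h=1/(l+1)$, with the trapezoidal rule and Dirichlet conditions for $\bn$ and $U$. The Lagrangian is the discrete energy plus $\frac12\sum_i\lambda_i(|\bn_i|^2-1)$.

A \emph{state} consists of functions $\bn,U\in C^2[0,1]$, $\omega\in C^1[0,1]$ and $\omega_0\in C[0,1]$, all independent of $\ah$, with $|\bn|=1$ and $\omega\ge0$. The matrix $\At$ is the Hessian of the Lagrangian at the nodal values of $\bn$ and $U$, with multipliers satisfying
\[
\max_i|\lambda_i/h-\lambda(z_i)|\to0\quad(h\to0),\qquad \lambda=\ah^2\omega+\omega_0 .
\]
Zero multipliers correspond to $\omega=\omega_0=0$. Least-squares multipliers correspond to $\omega=w^2U'^2$ and $\omega_0=-|\bn'|^2$. We take $\ah\ge1$, and implied constants may depend on the state and on $\bh$.

We identify $x\in\mathbb R^{3l}$ with a piecewise linear field vanishing at $0$ and $1$, and denote its third component by $x^{(3)}$. On a cell $c$, let $[\,\cdot\,]_c$ be the mean of the two nodal values, and let $U_c'$ be the difference quotient of $U$. Differentiation gives $(Bx)_i=\bn_i\cdot x_i$ and
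\begin{align*}
x^TAx&=\int_0^1|x'|^2+\sum_i\lambda_i|x_i|^2-\ah^2h\sum_cU_c'^2\,[(x^{(3)})^2]_c,\\
\psi^TCx&=-2\ah^2h\sum_cU_c'\,[wx^{(3)}]_c\,\psi_c',\qquad
\psi^TD\psi=\ah^2h\sum_c(\bh+[w^2]_c)\,\psi_c'^2 .
\end{align*}
We have $x^TKx=\max_\psi(2\psi^TCx-\psi^TD\psi)$, and the slopes $\psi'_c$ are restricted only by $\sum_c\psi_c'=0$. Thus
\begin{equation}\label{K}
x^TKx=4\ah^2\min_{s\in\mathbb R}\ h\sum_c\frac{(U_c'[wx^{(3)}]_c-s)^2}{\bh+[w^2]_c}.
\end{equation}
Let $S$ be the stiffness matrix, $x^TSx=\int|x'|^2$. Its eigenvalues are $\frac4h\sin^2\frac{j\pi h}2\in[4j^2h,\pi^2j^2h]$ for $1\le j\le l$, each of multiplicity three. For small $h$,
\begin{equation}\label{norms}
\|A-S\|+\|K\|\le C_1h\ah^2,\qquad \|D^{-1}\|\lesssim(h\ah^2)^{-1},
\end{equation}
with $C_1$ independent of $h$ and $\ah$.

On the space $V=\{x\in H_0^1(0,1)^3:\bn\cdot x=0\}$, define symmetric forms by
\[
\fa(x,x)=\int_0^1|x'|^2+\lambda|x|^2-\ah^2U'^2(x^{(3)})^2,\qquad
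\fc(x,x)=4\ah^2\min_{s\in\mathbb R}\int_0^1\frac{(U'wx^{(3)}-s)^2}{\bh+w^2}.
\]
Setting $s=0$ gives a form $\fc_0\ge0$ that differs from $\fc$ by rank at most one. Unless stated otherwise, eigenvalues of forms are taken relative to the $L^2$ product $\langle\cdot,\cdot\rangle$.

We call $\ah$ \emph{regular} if $\fa$ is nondegenerate on $V$. We call a real number $\mu$ a \emph{limit eigenvalue} if some nonzero $y\in V$ satisfies
\begin{equation}\label{limit}
\fc(x,y)=(\mu-1)\,\fa(x,y)\qquad\text{for all }x\in V .
\end{equation}
Finally, put
\[
\sigma=U'^2(1-w^2)-\omega,\qquad \tau=\frac{4U'^2w^2(1-w^2)}{\bh+w^2}.
\]
We shall use two conditions on the state.
\begin{itemize}
\item[(P)] The form $\fa_0(x,x)=\int|x'|^2+\omega_0|x|^2$ is positive definite on $V$. This holds, for instance, if $\omega_0>-\pi^2$.
\item[(W)] There is a point of $[0,1]$ at which $\sigma>\tau>0$.
\end{itemize}
For $y\in V$, we write $y_h$ for its nodal interpolant. Note that $By_h=0$.

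\begin{lemma}\label{compact}
Fix $\ah$ and let $h\to0$.
\begin{enumerate}
\item[(a)] Suppose that $\|x_h'\|_{L^2}$ is bounded and $h\|Bx_h\|^2\to0$. Then a subsequence converges uniformly to some $x\in V$. Along it, $y_h^TAx_h\to\fa(x,y)$ and $y_h^TKx_h\to\fc(x,y)$ for every $y\in V$.
\item[(b)] For small $h$, a given compact interval contains no more eigenvalues of $H/h$ than of $\fa$, counting multiplicity. The same holds for $Z^T(A+K)Z/h$ and $\fa+\fc$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A subsequence converges weakly in $H_0^1$, and hence uniformly. Its limit satisfies $\int(\bn\cdot x)^2=\lim h\|Bx_h\|^2=0$. The derivative term converges because $y_h\to y$ in $H^1_0$. The other terms are built from Riemann sums of uniformly convergent functions.

(b) Suppose that the interval contains $r$ discrete eigenvalues along a sequence $h\to0$. Choose corresponding orthogonal fields $x_h$ with $Bx_h=0$ and $h\|x_h\|^2=1$. By \eqref{norms}, they satisfy the hypothesis of (a). Their limits along a subsequence are $r$ orthonormal eigenfunctions with eigenvalues in the interval.
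\end{proof}

The following theorem disposes of the parameters. If $\gamma/h$ is large, the Krylov sequence detects the limit eigenvalues. If it is not, the constraint produces eigenvalues at many different scales near zero.

\begin{theorem}\label{transfer}
Let $\ah$ be regular, and let $\Sigma$ consist of $J\ge k+1$ distinct limit eigenvalues. Then
\[
\liminf_{h\to0}R_k(h)\ge E_k(\Sigma)/J .
\]
\end{theorem}

\begin{proof}
In this proof, constants may depend on $\ah$ and $k$. Choose a sequence $h\to0$ and admissible parameters whose worst-case residuals tend to $R_*=\liminf R_k(h)$. After passing to a subsequence, one of two cases occurs.

\medskip\noindent{\bf Case 1: $\gamma/h\to\infty$.}
Put $\|f\|_*=\max\{x^Tf:\|x'\|_{L^2}\le1\}$. We claim that if $\|f_h\|_*$ is bounded, then $x_h=M^{-1}f_h$ satisfies the hypothesis of Lemma~\ref{compact}(a). The identity $x_h^TMx_h=x_h^Tf_h$ gives
\[
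\|x_h'\|_{L^2}^2+\frac\gamma h\,h\|Bx_h\|^2\le\|f_h\|_*\|x_h'\|_{L^2}+C_1\ah^2h\|x_h\|^2 .
\]
It therefore suffices to show that $h\|x_h\|^2$ is bounded. If it is not, rescale along a subsequence so that $h\|x_h\|^2=1$ and $\|f_h\|_*\to0$. The lemma yields a nonzero $x\in V$ with $\fa(x,y)=\lim y_h^TMx_h=0$ for all $y\in V$. This contradicts regularity and proves the claim.

Let $y_1,\dots,y_J$ satisfy \eqref{limit} for the points $\mu_1,\dots,\mu_J$ of $\Sigma$, with unit $L^2$ norms. Choose $g$ by Lemma~\ref{bang}(a), put $\mathbf d=(hg_h;0;0)$, and write $\T^i\mathbf d=(r_1^i;r_2^i;0)$. We show by induction on $i$ that $r_1^i$ and $\beta^{-1}B^Tr_2^i$ are bounded in $\|\cdot\|_*$, and that
\begin{equation}\label{moments}
y_{j,h}^Tr_1^i\longrightarrow\mu_j^i\langle g,y_j\rangle .
\end{equation}
This is clear for $i=0$. Assume it for $i$, and set $f_h=r_1^i+\beta^{-1}B^Tr_2^i$ and $x_h=M^{-1}f_h$. By the claim, $Ax_h$ and $Kx_h$ are bounded in $\|\cdot\|_*$. So is $\gamma B^TBx_h=f_h-Ax_h$. Since $\alpha\le\gamma$ and $1/\beta\le\gamma$, formula \eqref{action} gives the two bounds for $i+1$. Moreover,
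\[
y_{j,h}^Tr_1^{i+1}=y_{j,h}^Tr_1^i+y_{j,h}^TKx_h,\qquad y_{j,h}^TAx_h=y_{j,h}^Tr_1^i .
\]
Lemma~\ref{compact}(a), applied to an arbitrary subsequence, and \eqref{limit} show that
\[
y_{j,h}^TKx_h-(\mu_j-1)\,y_{j,h}^TAx_h\to0 .
\]
This proves \eqref{moments} for $i+1$.

Let $p_h\in\Pi_k$ be the GMRES polynomial for $\mathbf d$. Since $\|y_{j,h}\|\|\mathbf d\|\to1$,
\[
|(y_{j,h};0;0)^Tp_h(\T)\mathbf d|\le R_*+o(1),\qquad 1\le j\le J .
\]
The limits in \eqref{moments}, for $0\le i\le k$, form a Vandermonde matrix with nonzero row factors. It has full column rank, so the coefficients of $p_h$ are bounded. A limit point $p\in\Pi_k$ satisfies $|p(\mu_j)|\,|\langle g,y_j\rangle|\le R_*$ for all $j$. Hence $R_*\ge E_k(\Sigma)/J$.

\medskip\noindent{\bf Case 2: $\gamma/h\le C_0$.}
Put $b=1/(\beta h)\le C_0$. For $0<\mu\le\frac12$, consider the symmetric matrix
\[
\mathcal M(\mu)=A+\frac K{1-\mu}-h\Gamma(\mu)B^TB,\qquad
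\Gamma(\mu)=\frac\alpha h\,\frac\mu{1-\mu}+b\,\frac{1-\mu}\mu .
\]
If $\mathcal M(\mu)x=0$ with $x\ne0$, then $\mathbf u=(x;\frac{\mu-1}{\beta\mu}Bx;D^{-1}Cx)$ satisfies $\At\mathbf u=\mu\Q\mathbf u$, as in \cite[Theorem 4]{MSA}. In that case $\mu\in\Lambda(\T)$.

There is a constant $C_2$ such that
\begin{equation}\label{inertia}
\#\{j\le l:\pi^2j^2<\Gamma(\mu)-C_2\}\le\operatorname{index}\mathcal M(\mu)\le\tfrac32\sqrt{\Gamma(\mu)+C_2}.
\end{equation}
The upper bound follows from \eqref{norms} and $\|B^TB\|=1$. For the lower bound, restrict to fields $x_i=\phi_i\bn_i$ and use
\[
|\phi_{i+1}\bn_{i+1}-\phi_i\bn_i|^2=(\phi_{i+1}-\phi_i)^2+\phi_i\phi_{i+1}|\bn_{i+1}-\bn_i|^2 .
\]

Fix a large number $s$. Then $\Gamma(b/s)\le2s$ and $\Gamma(b/(1000s))\ge500s$. By \eqref{inertia}, the indices at these two points differ for small $h$. Hence $\T$ has a real eigenvalue in $[b/(1000s),\,b/s]$.

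Given $\kappa>1$, apply this with $k+1$ widely separated values of $s$. For small $h$ we obtain eigenvalues $\nu_0>\dots>\nu_k>0$ with $\nu_i/\nu_{i+1}\ge\kappa$. Their Lagrange weights at zero are
\[
\ell_i(0)=\prod_{j\ne i}(1-\nu_i/\nu_j)^{-1}.
\]
As $\kappa\to\infty$, the weight $\ell_k(0)$ tends to $1$ and the others tend to $0$, uniformly. Since $E_k(\{\nu_i\})\ge1/\sum_i|\ell_i(0)|$, Lemma~\ref{bang}(b) gives $R_*\ge1/(k+1)\ge E_k(\Sigma)/J$.
\end{proof}

We next show that at high voltage the limit eigenvalues surround the origin.

\begin{theorem}\label{weyl}
Assume {\rm(W)}. There is $\mu_0>0$ such that, for all large $\ah$, the limit eigenvalues are $O(1/\ah)$-dense in $[-\mu_0,\mu_0]$.
\end{theorem}

\begin{proof}
Choose a compact interval $\mathcal I\subset(0,1)$ and $0<\delta_0<\frac12$ such that $\tau\ge\delta_0$ and $\sigma-t\tau\ge\delta_0$ on $\mathcal I$ whenever $|t-1|\le\delta_0$. For such $t$, let $n(t)$ be the index of $\fa+t\fc$ on $V$.

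Replacing $\fc$ by $\fc_0$ changes the index by at most one. Requiring $x$ to vanish at the ends of $\mathcal I$ changes it by at most four. Therefore
\[
n(t)=n_{\rm in}(t)+n_{\rm out}(t)+O(1),
\]
where the two terms are the indices of $\fa+t\fc_0$ on fields supported inside and outside $\mathcal I$. Both are nonincreasing in $t$.

On $\mathcal I$ we have $|w|<1$. Write $x=\phi_1\mathbf b_1+\phi_2\mathbf b_2$, where $\mathbf b_1=(\mathbf e_3-w\bn)/\sqrt{1-w^2}$ and $\mathbf b_2=\bn\times\mathbf b_1$. Then $x^{(3)}=\sqrt{1-w^2}\,\phi_1$. With $\kappa=\mathbf b_1'\cdot\mathbf b_2\in C^1$, the form $\fa+t\fc_0$ becomes
\[
\int_{\mathcal I}|\phi'|^2+2\kappa(\phi_1\phi_2'-\phi_2\phi_1')-\ah^2(\sigma-t\tau)\phi_1^2+\ah^2\omega\phi_2^2+O(|\phi|^2).
\]
After integration by parts, the mixed term equals $\int4\kappa\phi_1\phi_2'+2\kappa'\phi_1\phi_2$. Its modulus is at most $\int\frac12\phi_2'^2+O(|\phi|^2)$. Since $\omega\ge0$, there is a constant $C_3$ such that the form is at least
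\[
\int_{\mathcal I}\phi_1'^2-\big(\ah^2(\sigma-t\tau)+C_3\big)\phi_1^2\ +\ \int_{\mathcal I}\tfrac12\phi_2'^2-C_3\phi_2^2 .
\]
The second integral has bounded index. On fields with $\phi_2=0$, the form is at most the first integral with $-C_3$ in place of $C_3$.

It remains to find the index of $\int_{\mathcal I}\phi'^2-\ah^2\rho\phi^2$ for $\rho=\sigma-t\tau\pm C_3/\ah^2$. By Sturm's theorem, it counts the interior zeros of a nontrivial solution of $\phi''+\ah^2\rho\phi=0$ that vanishes at the left end. The Pr\"ufer angle $\vartheta$, defined by $\tan\vartheta=\ah\sqrt\rho\,\phi/\phi'$, satisfies
\[
\vartheta'=\ah\sqrt\rho+\frac{\rho'}{4\rho}\sin2\vartheta .
\]
Consequently, uniformly in $t$,
\[
n_{\rm in}(t)=\frac\ah\pi\int_{\mathcal I}\sqrt{\sigma-t\tau}\,dz+O(1).
\]

For $t_1<t_2$ we thus have $n(t_1)-n(t_2)\ge c\,\ah(t_2-t_1)-O(1)$, with a constant $c>0$. The index can change only where the form is degenerate. Hence the values of $t$ at which $\fa+t\fc$ is degenerate are $O(1/\ah)$-dense in $[1-\delta_0,1+\delta_0]$. Each of them gives the limit eigenvalue $\mu=1-1/t$.
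\end{proof}

\section{The best choice of the preconditioner parameters}\label{sec4}

We begin with the lower bound, which applies to every rule for selecting $\alpha$ and $\beta$ from the matrix.

\begin{theorem}\label{lower}
Assume {\rm(W)}. There is $c>0$ such that, for all large regular $\ah$,
\[
\liminf_{h\to0}R_k(h)>\frac1{100k},\qquad 1\le k\le c\,\ah .
\]
In particular, $N_h(\eps)\gtrsim\ah$ for $\eps\le1/\ah$ and small $h$.
\end{theorem}

\begin{proof}
Divide $[-\mu_0,\mu_0]$ into $50k$ equal intervals. If $c$ is small, Theorem~\ref{weyl} provides a limit eigenvalue in the interior of each. After division by $\mu_0$, these $50k$ points are $1/(25k)$-dense in $[-1,1]$. Lemma~\ref{dense}(a) and Theorem~\ref{transfer} give $\liminf R_k(h)\ge3/(250k)$. For the last statement, take $k=\lfloor\min\{c,1/100\}\,\ah\rfloor$.
\end{proof}

Sufficiently small parameters attain this order.

\begin{theorem}\label{match}
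Assume {\rm(P)}. The irregular values of $\ah$ form a discrete set. There is a set $\mathcal E$ of finite Lebesgue measure, containing them, such that
\[
N_h(\eps)\lesssim\ah+\log(1/\eps)
\]
for all large $\ah\notin\mathcal E$, all $0<\eps<1$ and small $h$.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{upper}. Put $\hat H=Z^T(A+K)Z=H+G^TG$. When $H$ and $\hat H$ are nonsingular,
\begin{equation}\label{wood}
(I+W)^{-1}=I-G\hat H^{-1}G^T,\qquad \|G\|^2\le C_1h\ah^2 .
\end{equation}

\medskip\noindent{\bf Step 1: excluding resonances.}
By (P), $\fa_0$ is an inner product on $V$ equivalent to that of $H_0^1$. In this inner product, each of $\fa$ and $\fa+\fc$ is represented by an operator $I-\ah^2\mathcal K$. The operator $\mathcal K$ is self-adjoint and independent of $\ah$, and its form is bounded in $L^2$. It is therefore compact. By the min--max principle, its positive eigenvalues are of the form $a_j^{-2}$ with $a_j\gtrsim j$. This proves the first assertion.

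Let $\mathcal E$ consist of $[1,2]$ and all $\ah\ge2$ such that $|\ah^{-2}-a_j^{-2}|<\ah^{-6}$ for some $j$ and one of the two operators. This inequality forces $|\ah-a_j|\lesssim a_j^{-3}$, so $\mathcal E$ has finite measure.

For $\ah\notin\mathcal E$, both operators $I-\ah^2\mathcal K$ have inverses of norm at most $\ah^4$. All eigenvalues of $\fa$ and $\fa+\fc$ then have modulus $\gtrsim\ah^{-4}$. Lemma~\ref{compact}(b) gives $\|H^{-1}\|+\|\hat H^{-1}\|\lesssim\ah^4/h$.

Take $Z$ block diagonal, with $3\times2$ blocks $Z_i$. The only nonzero blocks of $Z^TSB^T$ are $-Z_i^T\bn_{i\pm1}/h=O(1)$. Hence $\|Z^TAB^T\|\lesssim1$ for small $h$. Using \eqref{norms} and \eqref{wood}, we obtain
\begin{equation}\label{poly}
\chi\lesssim\ah^6,\qquad \|(I+W)^{-1}\|\lesssim\ah^6 .
\end{equation}

\medskip\noindent{\bf Step 2: the number of outliers.}
By \eqref{norms} and the eigenvalues of $S$, the matrix $H$ has $O(\ah)$ eigenvalues below $2C_1h\ah^2$. Split $H^{-1}$ spectrally at this level. Then $W$ is the sum of a symmetric matrix of rank $O(\ah)$ and a symmetric matrix with spectrum in $[0,\frac12]$. Thus $I+W$ has only $O(\ah)$ eigenvalues outside $[1,\frac32]$. We denote them by $\nu_i$.

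\medskip\noindent{\bf Step 3: the small outliers.}
We claim that, for each $0<\delta\le\frac12$ and small $h$,
\begin{equation}\label{small}
\#\{i:|\nu_i|<\delta\}\lesssim\ah\sqrt\delta+\ah^{2/3}.
\end{equation}
Let $r$ be the number of eigenvalues of $\hat H/h$ in $\mathcal J=[-2C_1\delta\ah^2,\,2C_1\delta\ah^2]$. By \eqref{wood}, $(I+W)^{-1}$ differs by rank at most $r$ from a matrix of norm at most $1+1/(2\delta)\le1/\delta$. The left side of \eqref{small} is therefore at most $r$. By Lemma~\ref{compact}(b), it suffices to count the eigenvalues of $\fa+\fc$ in $\mathcal J$.

Choose an orthonormal frame of $\bn^\perp$ on $[0,1]$ with $\mathbf b_i'=-(\mathbf b_i\cdot\bn')\bn$. In this frame, $\fa+\fc_0$ has the form
\[
\int_0^1|\phi'|^2+\ah^2\phi^T\Phi(z)\phi+O(|\phi|^2),
\]
where $\Phi$ is a symmetric $2\times2$ matrix of class $C^1$, independent of $\ah$. Divide $[0,1]$ into $m=\lceil\ah^{2/3}\rceil$ equal pieces and impose Dirichlet conditions at their ends. Together with the passage from $\fc$ to $\fc_0$, this changes the count by $O(m)$.

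Now freeze $\Phi$ on each piece and drop the last term. This moves each eigenvalue by $O(\ah^2/m)$. The new eigenvalues form $2m$ sequences of the form $(j\pi m)^2+\mathrm{const}$, $j\ge1$. An interval of length $\ell$ contains at most $1+\sqrt\ell/(\pi m)$ terms of each. Taking $\ell\lesssim\ah^2(\delta+1/m)$ gives
\[
r\lesssim m+\ah\sqrt{\delta+1/m},
\]
which proves \eqref{small}.

\medskip\noindent{\bf Step 4: the polynomial.}
By Step 2, \eqref{poly}, and \eqref{small} with $\delta=2^{-j}$,
\[
\sum_i\log\Big(1+\frac3{2|\nu_i|}\Big)\lesssim\ah+\sum_{1\le j\lesssim\log\ah}\big(\ah\,2^{-j/2}+\ah^{2/3}\big)\lesssim\ah .
\]
The polynomial $q(\mu)=(1-\mu)^s\prod_i(1-\mu/\nu_i)$ therefore satisfies $|q|\le2^{-s}e^{O(\ah)}$ on $\Lambda(I+W)$. We can choose $s\lesssim\ah+\log(1/\eps)$ so that this is at most $\eps/\chi$. Lemma~\ref{upper} completes the proof.
\end{proof}

\begin{corollary}\label{cor}
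Assume {\rm(P)} and {\rm(W)}. Then $N_h(\eps)\asymp\ah$ for all large $\ah\notin\mathcal E$, all $\eps\in[e^{-\ah},1/\ah]$ and small $h$.
\end{corollary}

\begin{remark}\label{repair}
The block triangular form itself is not the obstacle. Setting $s=0$ in \eqref{K} gives a matrix $K_0$ that is tridiagonal in the $w$-variables and differs from $K$ by rank at most one. Replace $A$ by $A+K_0$ in $\Q_0$, and suppose that this matrix and $\At$ are nonsingular. The preconditioned matrix is then $I+\mathcal N$, with
\[
\mathcal Nr=\big((K-K_0)x-C^TD^{-1}r_3;\ 0;\ 0\big),
\]
where $x$ is the first block of the preconditioner solve. Since $\mathcal N^2$ has rank at most one, GMRES terminates within three steps.
\end{remark}

\section{Examples}\label{sec5}

\begin{example}[The twisted cell]
Let $\bn(0)=(1,0,0)$, $\bn(1)=(0,1,0)$ and $U=z$. Take any $C^2$ director with $w\not\equiv0$. For zero or least-squares multipliers we have $\sigma\ge1-2w^2$. Since $w(0)=0$, the function $w$ takes arbitrarily small nonzero values, and at such points $\sigma>\tau>0$. Hence (W) holds, and Theorem~\ref{lower} applies.

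Condition (P) always holds for zero multipliers. It holds for least-squares multipliers if $|\bn'|<\pi$. In these cases Corollary~\ref{cor} applies.
\end{example}

\begin{example}[A moderate voltage]
Theorem~\ref{transfer} also gives explicit numbers. Consider the pretilted state $\bn=(1,0,1)/\sqrt2$, $U=z$, with least-squares multipliers. Let $\bh=\frac12$ and $\ah=2\sqrt3\,\pi\approx10.88$, the largest voltage tested in \cite{MSA}.

Here $\sigma=0$ and $\tau=1$, and $\fa$ is positive definite on $V$. The fields $\sin(2\pi jz)(-1,0,1)$ have mean zero and satisfy \eqref{limit} with $\mu_j=1+3/j^2$. Apply Theorem~\ref{transfer} to $\mu_1,\dots,\mu_k,\mu_j$ and let $j\to\infty$. Lagrange interpolation at $\mu_1,\dots,\mu_k,1$ gives
\[
\liminf_{h\to0}R_k(h)\ge\frac1{(k+1)\Omega_k},\qquad
\Omega_k=\prod_{j=1}^k\Big(1+\frac{j^2}3\Big)\cdot\Big(1+\sum_{j=1}^k\frac{2j^{2k+2}}{(j^2+3)(k+j)!\,(k-j)!}\Big).
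\]
We have $\Omega_2=155/27$ and $\Omega_8<5\cdot10^8$. Thus, on fine meshes and for any parameters, the worst-case relative residual after two steps exceeds $0.05$. At least nine steps are needed to guarantee $10^{-10}$.
\end{example}

\begin{example}[A wide cell at equilibrium]\label{ex2d}
Let $L$ be a positive integer, and use coordinates $(\xi,z)$ on $(0,L)\times(0,1)$. With $\nabla=(\partial_\xi,0,\partial_z)$, the two-dimensional form of \eqref{energy} is
\[
\mathcal F=\frac12\iint|\nabla\bn|^2-\ah^2\big(\bh|\nabla U|^2+(\bn\cdot\nabla U)^2\big).
\]
Prescribe $\bn=\mathbf e_3$ on the boundary, $U=0$ at $\xi=0$, and $U=L$ at $\xi=L$. The potential is free on the plates $z=0$ and $z=1$. Here $\ah$ is the scaled field strength. We use bilinear elements on squares of side $h=1/(l+1)$, exact integration and nodal constraints.

The fields $\bn=\mathbf e_3$ and $U=\xi$, with zero multipliers, form an exact discrete equilibrium. At this point $Bx=x^{(3)}$ and
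\begin{gather*}
x^TAx=\iint|\nabla x|^2-\ah^2(x^{(1)})^2,\qquad
\psi^TCx=-\ah^2\iint x^{(1)}\psi_z,\\
\psi^TD\psi=\ah^2\iint\bh|\nabla\psi|^2+\psi_z^2 .
\end{gather*}
Thus $BB^T=I$ and $D$ is SPD. The matrix $C$ is rank-deficient, because $C^T$ annihilates potentials independent of $z$. We again write $S$ for the stiffness matrix.
\end{example}

\begin{theorem}\label{th2d}
In Example~\ref{ex2d}, fix $\bh>0$ and $\pi\le\ah<\pi(1+1/\bh)^{1/2}$. For large $L$, $e^{-L}\le\eps\le\frac12$ and small $h$, the following hold, with constants depending only on $\ah$ and $\bh$.
\begin{enumerate}
\item[(a)] The equilibrium is stable uniformly in $L$ and $h$, in the sense that $x^T(A+K)x\asymp x^TSx$.
\item[(b)] $N_h(\eps)\gtrsim\sqrt{L\log(1/\eps)}$. This bound also holds for flexible GMRES with parameters that change at every step.
\item[(c)] If $\ah=\pi$, then $A$ is SPD and $N_h(\eps)\lesssim\sqrt{L\log(L/\eps)}$.
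\end{enumerate}
In particular, $N_h(\eps)\asymp\sqrt{L\log(1/\eps)}$ if $\ah=\pi$ and $e^{-L}\le\eps\le1/L$.
\end{theorem}

\begin{proof}
Let $f_i(\xi)$, $\phi_j(z)$ and $\psi_j(z)$ be the interpolants of $\sin(i\pi\xi/L)$, $\sin(j\pi z)$ and $\cos(j\pi z)$. The indices range over $1\le i<L/h$, $1\le j\le l$ and $0\le j\le l+1$, respectively. Each family is orthogonal for the mass and stiffness forms. The sine families are also orthogonal as nodal vectors.

Denote the Rayleigh quotients of $f_i$ and $\phi_j$ by $\eta_i^2$ and $\zeta_j^2$. For $1\le j\le l$, the Rayleigh quotient of $\psi_j$ is also $\zeta_j^2$. We have $\eta_i\ge i\pi/L$ and $\zeta_j\ge j\pi$, with equality in the limit $h\to0$.

The cell means of $\phi_j$ and the slopes of $\psi_j$ are both multiples of the midpoint values of $\sin(j\pi z)$. Therefore $\int\phi_j\psi_{j'}'=0$ for $j\ne j'$, and
\[
\Big(\int\phi_j\psi_j'\Big)^2=\Big(1-\frac{h^2\zeta_j^2}{12}\Big)\int\phi_j^2\int\psi_j'^2 .
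\]
The matrix $D$ is diagonal as a form in the basis $f_i\psi_j$. It follows that the orthogonal vectors $x_{ij}=f_i\phi_j\mathbf e_1$ are common eigenvectors of $S$, $A$ and $K$. Up to a common mass factor $\asymp h^2$, the eigenvalues are $\eta_i^2+\zeta_j^2$ and
\[
a_{ij}=\eta_i^2+\zeta_j^2-\ah^2,\qquad
c_{ij}=\frac{\ah^2\zeta_j^2\,(1-h^2\zeta_j^2/12)}{\bh\eta_i^2+(1+\bh)\zeta_j^2}\in[0,\ah^2].
\]
On the other two components of $x$, we have $A=S$ and $K=0$.

(a) These formulas give
\[
1\ge\frac{a_{ij}+c_{ij}}{\eta_i^2+\zeta_j^2}
\ge1-\frac{\ah^2\bh}{\bh\eta_i^2+(1+\bh)\zeta_j^2}-\frac{\ah^2h^2}{12}
\ge1-\frac{\ah^2\bh}{(1+\bh)\pi^2}-\frac{\ah^2h^2}{12}.
\]
The last expression is bounded away from zero for small $h$.

(b) Since $Bx_{ij}=0$, admissibility requires $a_{ij}\ne0$. By \eqref{action}, $(x_{ij};0;0)$ is an eigenvector of $\T$ with eigenvalue $\mu_{ij}=1+c_{ij}/a_{ij}$, whatever the parameters are. Changing the parameters therefore has no effect on the residuals for right-hand sides in the span of these vectors. By Lemma~\ref{bang}(c), it suffices to bound $E_k(\{\mu_{i1}\}_i)$ from below.

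As $h\to0$, we have $1/\mu_{i1}\to F(i\pi/L)$, where
\[
F(\eta)=\frac{\eta^2+\pi^2-\ah^2}{\eta^2+\pi^2-\ah^2+\ah^2\pi^2/\big(\bh\eta^2+(1+\bh)\pi^2\big)} .
\]
If $\ah>\pi$, then $F$ has a simple zero at $(\ah^2-\pi^2)^{1/2}$. The numbers $1/\mu_{i1}$ are then $O(1/L)$-dense in a fixed interval about zero. If $\ah=\pi$, then $\sqrt F$ extends to a smooth odd function with a simple zero at $0$. In this case the numbers $\pm\mu_{i1}^{-1/2}$ have the same density property.

Apply Lemma~\ref{dense}(b), after rescaling, to $p(t)$ in the first case and to $p(t^2)$ in the second. We obtain constants $c,C_4>0$ such that
\[
E_k(\{\mu_{i1}\}_i)\ge\tfrac35e^{-C_4k^2/L},\qquad 1\le k\le cL .
\]
For $\eps\le\frac12$ we have $\log\frac3{5\eps}\ge\frac14\log\frac1\eps$. Together with $\log\frac1\eps\le L$, this proves (b).

(c) Now $a_{ij}\ge\eta_i^2\ge\pi^2/L^2$, so $A$ is SPD. We have $Z^TAB^T=0$, $\|K\|\lesssim h^2$ and $\|H^{-1}\|\lesssim L^2/h^2$. Poincar\'e's inequality in $\xi$ gives $\|D^{-1}\|\lesssim L^2/h^2$. Hence $\chi\lesssim L^2$.

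The spectrum of $I+W$ consists of $1$ and the $\mu_{ij}$. These satisfy $1\le\mu_{i1}\le1+L^2/i^2$, and $1\le\mu_{ij}\le4/3$ for $j\ge2$. For $t\ge1$, at most $L/t$ of them exceed $1+t^2$. Annihilate those by the factors $1-\mu/\mu_{i1}$, which have modulus at most one on $[1,1+t^2]$. Then multiply by the normalized Chebyshev polynomial for that interval. Lemma~\ref{upper} gives
\[
N_h(\eps)\lesssim L/t+t\log(L/\eps).
\]
Taking $t=\max\{1,(L/\log(L/\eps))^{1/2}\}$ proves (c).
\end{proof}

\begin{remark}
For $\ah=\pi$ we have $\mu_{11}\asymp L^2$ on fine meshes. The stationary BPT iteration therefore diverges for all $\alpha,\beta>0$ when $L$ is large, although $A$ is SPD and the equilibrium is stable. The cause is that $A$ is nearly singular while $A+K$ is not. This is the matrix form of the threshold elevation described in \cite{AKC,Gar}.

A cruder leading block avoids this difficulty. If $A$ is replaced by $S$ in $\Q_0$, the eigenvalues other than $1$ are those of the pencil $(Z^T(A+K)Z,\,Z^TSZ)$. By (a), they lie in a fixed compact subinterval of $(0,1]$.
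\end{remark}

\section{Conclusion}\label{sec6}

We determined the order of the best worst-case iteration count of the BPT preconditioner, on fine meshes, for two families of liquid crystal problems. At fixed one-dimensional states satisfying (P) and (W), it is linear in the voltage, away from resonances and in the stated range of tolerances. At a stable two-dimensional equilibrium with an SPD leading block, it grows like the square root of the width of the cell times $\sqrt{\log(1/\eps)}$, again in the stated range. In both cases, sufficiently small parameters attain the optimal order, so no selection rule can improve on them by more than a constant factor. A further gain requires a different preconditioner, such as the one in Remark~\ref{repair}. Our asymptotic lower bounds make no claim about equilibria of the one-dimensional cell or about a prescribed right-hand side, and we have not optimized the constants.

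\begin{thebibliography}{99}
\bibitem{AKC} S. M. Arakelyan, A. S. Karayan, Yu. S. Chilingaryan, Sov. Phys. Dokl. 29 (1984), 202--204.
\bibitem{AL} O. Axelsson, G. Lindskog, On the rate of convergence of the preconditioned conjugate gradient method, Numer. Math. 48 (1986), 499--523.
\bibitem{Bang} T. Bang, A solution of the ``plank problem'', Proc. Amer. Math. Soc. 2 (1951), 990--993.
\bibitem{BB1} F. P. A. Beik, M. Benzi, Iterative methods for double saddle point systems, SIAM J. Matrix Anal. Appl. 39 (2018), 902--921.
\bibitem{BB2} F. P. A. Beik, M. Benzi, Block preconditioners for saddle point systems arising from liquid crystal directors modeling, Calcolo 55 (2018), article 29.
\bibitem{Berg} L. Bergamaschi, M. Bergamaschi, Block diagonal preconditioners for arrow-shaped multiple saddle-point linear systems, arXiv:2610.17940.
\bibitem{BG} S. Bradley, C. Greif, Classification of double saddle-point systems, arXiv:2605.14157.
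\bibitem{Gar} E. C. Gartland, Jr., Electric-field-induced instabilities in nematic liquid crystals, arXiv:2005.06705.
\bibitem{GG} A. Greenbaum, L. Gurvits, Max-min properties of matrix factor norms, SIAM J. Sci. Comput. 15 (1994), 348--358.
\bibitem{Lor} G. G. Lorentz, Approximation by incomplete polynomials (problems and results), in: Pad\'e and Rational Approximation, Academic Press, 1977, 289--302.
\bibitem{MSA} M. Makhdomi, D. K. Salkuyeh, M. Ahmadnasab, A block preconditioner with two parameters for double saddle point systems in liquid crystal director modeling, arXiv:2608.09603.
\bibitem{MGSS} P. Marchand, J. Galkowski, A. Spence, E. A. Spence, Applying GMRES to the Helmholtz equation with strong trapping: how does the number of iterations depend on the frequency?, arXiv:2102.05367.
\bibitem{RG} A. Ramage, E. C. Gartland, Jr., A preconditioned nullspace method for liquid crystal director modeling, SIAM J. Sci. Comput. 35 (2013), B226--B247.
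\bibitem{ZWY} J.-L. Zhu, Y.-J. Wu, A.-L. Yang, A two-parameter block triangular preconditioner for double saddle point problem arising from liquid crystal directors modeling, Numer. Algorithms 89 (2022), 987--1006.
\end{thebibliography}

\end{document}
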